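# Positional Collapse: How Adam and Trainable Positional Encoding Remove the Clean and Adversarial Benefits of Long Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Trainable positional encoding (PE) has been argued to harm in-context learning, on the basis of simulations and a comparison of upper bounds. We prove lower bounds for the model that training returns. Consider a softmax Transformer trained for noisy in-context regression with $t$ examples. After $\eta^{-2}\log^2t$ steps of size $\eta$, Adam concentrates almost all positional weight on $O(\eta^{-2}\log^5t)$ positions. This happens with fresh data, from any initial positional biases, and however the remaining bounded weights are trained. The excess risk is then at least of order $\eta^2/\log^5t$, against $1/t$ without PE. A perturbation of size $O(\log(1/\eta)+\log\log t)$ causes constant error, although for fixed $\eta$ the model without PE keeps risk $t^{-1+o(1)}$. For sign descent we obtain bounds independent of $t$, determine their sharp order, and cover finite-vocabulary Transformers of any depth.

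## 1 Introduction

In-context learning (ICL) lets a Transformer solve a new task from examples in its prompt (Garg et al., 2022). A longer prompt should help twice: averaging more examples reduces the error, and it dilutes any corrupted example.

He and Xing (2025) asked how a trainable PE affects these two benefits. Their Rademacher bound for in-context regression gains a term from PE that does not decay with the context length $t$, and a further term under attack. They concluded that PE limits generalization and amplifies vulnerability. A larger upper bound does not establish either conclusion. Moreover, the class with PE contains the class without it, and an optimizer could simply leave an unneeded encoding at zero.

We show that Adam does not. We study trainable positional biases in the attention scores, on tasks where all positions are equally informative. The gradient of a bias is proportional to the weight of its position, and Adam's normalization cancels this factor. Every bias therefore diffuses at the same speed, while the loss is too weak to hold more than a few of them in place. The softmax turns the resulting spread into concentration. We call this *positional collapse*.

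We make three contributions.

First, we prove collapse for the **last iterate of discrete-time Adam**, with momentum and with constant or decaying step sizes. The other weights may be updated by any rule that keeps them within fixed bounds.

Second, we turn collapse into clean and adversarial risk lower bounds. The table compares models with the same fixed content weights and noisy labels. Its last row uses batch size one and averages over training time.

| Encoding | Clean excess risk | Excess risk at attack budget $\varepsilon$ |
|---|---|---|
| None | $\Theta(1/t)$ | $O(e^{\varepsilon^2}/t)$ |
| Trained by Adam | $\Omega(\eta^2/\log^5t)$ | $\Omega(1)$ for $\varepsilon\gtrsim\log(1/\eta)+\log\log t$ |
| Trained by sign descent | $\Theta(\eta+1/t)$ | $\Omega(1)$ for $\varepsilon\gtrsim\log(2/\eta)$ |

Finally, for sign descent we show that $O(\eta^{-2})$ positions carry most of the weight, whatever $t$ is. This order is sharp for noiseless regression. The bound also covers a completely trainable PE matrix, and each head of a finite-vocabulary Transformer of any depth.

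## 2 Related Works

**Generalization with PE.** The norm-based bounds of Edelman et al. (2022) and Trauger and Tewari (2024) do not charge for learning an encoding. Henry et al. (2026) note the difficulty of doing so. The closest work is He and Xing (2025), whose question and threat model we build on. Chen et al. (2023) observe empirically that PE harms permutation-invariant ICL. Anwar et al. (2025) prove that one example can hijack a linear Transformer. We know of no earlier risk lower bound caused by training the encoding.

**Concentration of attention.** Zhai et al. (2023) link low attention entropy to unstable training. Concentration has been derived from gradient flow (Varre et al., 2026), from full-batch sign descent on a fixed sample (Li et al., 2024), and from causal masking (Wu et al., 2025). Giorlandino and Goldt (2025) study it at initialization using the random energy model of Derrida (1981). Our intuition also comes from that model. Here, however, training creates the randomness, and the logits are dependent.

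**Adaptive optimizers.** Sign descent is Adam (Kingma and Ba, 2015) with both moment parameters zero. Compagnoni et al. (2025) study the noise of these methods through diffusion approximations. Kar (2026) studies their bias against rare tokens in a softmax output layer. Our positions are exchangeable, and we use no diffusion approximation. The picture of many diffusing particles sharing a limited drift goes back to Aldous's "up the river" problem (Tang and Tsai, 2018).

## 3 Preliminaries

### 3.1 ICL Task and Transformer Architecture

A prompt $X$ contains $t\ge2$ examples $z_i=(x_i,y_i)\in\mathbb R^{d+1}$ and a query $x_q\in\mathbb R^d$. The prediction is
$$f(X)=\sum_{i=1}^ta_i\,w^\top z_i,\qquad a_i=\frac{\exp(b_i+z_i^\top Wx_q)}{\sum_j\exp(b_j+z_j^\top Wx_q)}.\tag{1}$$
The vector $b\in\mathbb R^t$ is the PE, and $b=0$ gives the model without PE. It is a learned score bias as in Raffel et al. (2020), with one parameter per position. In the notation $H=XW_{\rm in}+P$ of He and Xing, it is a column of $P$ read only by the scores. We use the identity activation, and the query does not attend to itself.

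Write $|\cdot|$ for the Euclidean norm and $W_x$ for the first $d$ rows of $W$. The content weights are *admissible* if
$$\|W\|,\ |w|\le\Lambda,\qquad\|W_x\|,\ |w|\ge1/\Lambda.$$
The lower bounds exclude an inactive head. The *reference weights* are
$$W^\circ=\gamma\begin{pmatrix}I_d\\0\end{pmatrix},\qquad w^\circ=(0,\dots,0,1/\gamma),$$
where $\gamma\le d^{-1/2}$ is a sufficiently small constant depending only on $d$. They give the familiar softmax approximation to one gradient step (Chen et al., 2024). We take $\Lambda\ge1/\gamma$.

### 3.2 Training and Adversarial Loss

Step $k$ draws $B$ fresh prompts. Let $g_k$ be the gradient in $b$ of their mean squared error. Adam performs the coordinatewise updates
$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\qquad b_k=b_{k-1}-\eta_k\frac{m_k}{\sqrt{v_k}}.$$
Here $m_0=v_0=0$, $0\le\beta_1<\sqrt{\beta_2}<1$, and $0/0=0$. The numerical stabilizer is zero, and bias correction is absorbed into the deterministic schedule $\eta_k$. Sign descent is $b_k=b_{k-1}-\eta\operatorname{sign}(g_k)$.

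The attacker replaces the covariates $x_i$ by $x_i'$. For a task with regression vector $\mu$, the excess risk is
$$R_\varepsilon=\mathbb E\sup_{\sum_{i\le t}|x_i'-x_i|^2\le\varepsilon^2}\big(f(X')-\mu^\top x_q\big)^2.$$
The expectation is over a fresh prompt, and $R_0$ is the clean excess risk. He and Xing also allow the query to move. Our lower bounds remain valid against that stronger attacker.

### 3.3 Effective Context Length

The *positional weights* are $p=\operatorname{softmax}(b)$. Let $\operatorname{tail}_N(p)$ be their total mass outside the $\lfloor N\rfloor$ largest entries. The *effective context length* is $n_{\rm eff}=1/|p|^2$. By Cauchy–Schwarz,
$$\operatorname{tail}_N(p)\le1/2\quad\Longrightarrow\quad n_{\rm eff}\le4N.\tag{2}$$

## 4 Main Results

**Assumption 4.1 (Data Generation Model).** Each prompt has its own $\mu\sim\mathcal N(0,I_d/d)$. Given $\mu$, its examples and query are independent, with $x\sim\mathcal N(0,I_d)$ and $y=\mu^\top x+\sigma e$ for independent $e\sim\mathcal N(0,1)$.

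Constants $c,C>0$ may change between occurrences. They depend only on $d,B,\sigma,\Lambda,\beta_1,\beta_2$, and never on $t$, the step sizes or the training time $T$.

### 4.1 Risk for Transformer with Fixed PE

We first relate both risks to the effective context length.

**Theorem 4.1 (Clean and Adversarial Risk).** *Let $\sigma\ge0$. For every $b$ and all admissible weights,*
$$R_0\ge c/n_{\rm eff},\qquad R_\varepsilon\ge c\quad\text{if }\varepsilon\ge C\log(2n_{\rm eff}).$$
*The attack changes a single example. For the reference weights, $R_\varepsilon\le Ce^{\varepsilon^2}/n_{\rm eff}$ for every $\varepsilon\ge0$.*

Without PE we have $n_{\rm eff}=t$, so the reference model has risk $\Theta(1/t)$ at every fixed budget. The proof is in Appendix C.1.

### 4.2 Collapse for Transformer with PE under Adam

**Assumption 4.2 (Schedule).** All step sizes lie in $[0,\eta_0]$. There is $\eta\in(0,\eta_0]$ such that
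$$K=\lceil\eta^{-2}\log^2t\rceil\le T,$$
the last $K$ step sizes are at most $\eta$, and the first half of these are at least $\eta/10$.

A constant step size qualifies as soon as $T\ge K$. Linear decay from $\eta_{\max}$ to zero qualifies when $T\eta_{\max}^2\ge C\log^2t$, with $K\asymp(T\log t/\eta_{\max})^{2/3}$.

**Theorem 4.2 (Positional Collapse).** *Let $\sigma>0$. There are constants $\eta_0,t_0$ for which the following holds under Assumptions 4.1 and 4.2 with $t\ge t_0$. Train $b$ by Adam from any initialization. Let the content weights be admissible at all times, and otherwise arbitrary functions of the past. With probability at least $1-C/K$,*
$$\operatorname{tail}_{K\log^3t}(p_T)\le\frac{C}{\sqrt{\log t}}.$$
*On this event the final model satisfies*
$$R_0\ge\frac{c}{K\log^3t},\qquad R_\varepsilon\ge c\quad\text{for }\varepsilon\ge C\log K.$$

In particular, start from the reference model without PE and train only $b$, with fixed $\eta$. Its risk at budget $C\log K$ rises from $t^{-1+o(1)}$ to a constant. No prompt is used twice, so this is not overfitting.

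The difficulty is that the loss couples the positions and may push them back toward uniform weights. We show that this feedback passes through too few numbers to succeed.

Let $\xi_{k,i}$ collect the pairs $(x_i,e_i)$ at position $i$ in the $B$ prompts of step $k$. These vectors are independent standard Gaussians. The gradient has the form
$$g_{k,i}=p_{k-1,i}\,G_{k,i},\qquad G_{k,i}=\Gamma_{\theta_k}(\xi_{k,i}),\tag{3}$$
where $\theta_k\in\mathbb R^{B(2d+4)}$ is shared by all positions (Appendix A). Put
$$u_k=\frac{m_k}{\sqrt{v_k}},\qquad\rho_k=\frac{\sqrt{v_k}}{p_k},\qquad\zeta_k=\log\frac{\sum_ie^{b_{k,i}}}{\sum_ie^{b_{k-1,i}}}.$$
At each position, Adam is exactly the recursion
$$r_k=\sqrt{\beta_2\rho_{k-1}^2+(1-\beta_2)G_k^2},\qquad u_k=\frac{\beta_1\rho_{k-1}u_{k-1}+(1-\beta_1)G_k}{r_k},\qquad\rho_k=r_ke^{\eta_ku_k+\zeta_k}.\tag{4}$$
The position's own bias does not appear in (4). Also $|u_k|\le U$ for a constant $U$ (Appendix A).

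Renumber the last $K$ steps as $1,\dots,K$, and set $L=\log^2t$. We may assume $K\log^3t<t$, since otherwise the tail is zero. Call $(\theta_k,\zeta_k)_{k\le K}$ the *control*. Definition A.1 specifies when a control is *regular*.

**Lemma 4.1 (Regular Runs).** *With probability at least $1-C/K$, the control is regular and, for all $k,i$,*
$$|\xi_{k,i}|\le\log t,\qquad\rho_{0,i}\le e^{CL},\qquad|G_{k,i}|\ge e^{-CL}\ \text{ if }p_{k-1,i}\le1/2.$$

**Lemma 4.2 (Stability).** *Run (4) twice from the same state, with $|u_0|\le U$. Use inputs $(G_k,\zeta_k)$ and $(G_ke^{\delta_k},\zeta_k+\delta_k')$, where $G_k\ne0$ and $|\delta_k|,|\delta_k'|\le\delta$. The two values of $\sum_k\eta_ku_k$ differ by at most $CK^2e^{CK\eta^2}\delta$.*

**Lemma 4.3 (Flat Tails).** *Fix a regular control and a state with $|u_0|\le U$ and $\rho_0\le e^{CL}$. Run (4) with independent standard Gaussian $\xi_k$, and let $Y=-\sum_k\eta_ku_k$. For every real $x$,*
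$$\mathbb E\big[e^{Y-x}\mathbf 1_{Y\le x}\big]\le\frac{C}{\sqrt{\log t}}\,\mathbb P(Y>x)+t^{-2}.$$

For a fixed control the positions are independent. Lemma 4.3 then gives collapse except with probability $\exp(-cK\log^{5/2}t)$. By Lemma 4.2, only $\exp(CK\log^2t)$ controls need to be distinguished, so a union bound covers the one that training selects. Full proofs are in Appendices C.2 and C.3.

### 4.3 Length-Independent Collapse under Sign Descent

For sign descent we can remove the logarithms and treat three settings.

**(a) One layer.** Use model (1) with $\sigma\ge0$ and arbitrarily trained admissible weights.

**(b) Completely trainable PE.** Fix the reference weights and $b=0$, and replace $z_i$ by $z_i+P_i$. Train all of $P\in\mathbb R^{t\times(d+1)}$ by sign descent from zero, with $B=1$ and $\sigma\ge0$. For a fixed test query $x$ with $1/2\le|x|\le1$, the positional weights are $p=\operatorname{softmax}(PW^\circ x)$.

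**(c) Any depth.** Given the task and query, the context tokens are i.i.d. from a finite vocabulary, and each symbol has probability at least $p_{\min}>0$. Use any bidirectional Transformer and loss that are differentiable. The only positional information is a bias per context key position in each head, and the query token is not a key. Fix one head and train its biases by sign descent. All other parameters may be trained arbitrarily.

**Theorem 4.3 (Collapse under Sign Descent).** *Let $0<\eta\le1$, and let $k$ be uniform on $\{0,\dots,T-1\}$. In (a) and (b), for every integer $N\ge1$,*
$$\mathbb E\operatorname{tail}_N(p_k)\le C\left(\frac1{\eta\sqrt N}+\sqrt{\frac{\log t}{\eta^2T}}\right).\tag{5}$$
*If $T\ge C\eta^{-2}\log t$, the model at time $k$ has $\mathbb ER_0\ge c\eta^2$, and $\mathbb ER_\varepsilon\ge c$ for $\varepsilon\ge C\log(2/\eta)$.*

*In (c), the right side of (5) bounds $\mathbb E[\mathbf 1_{g_{k+1}\ne0}\operatorname{tail}_N(p_k)]$. The constant then depends only on $B$ and $p_{\min}$, and not on depth, width or weight norms.*

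The indicator removes only those steps at which the entire positional gradient vanishes. For the reference model we can determine the exact order of the cost.

**Theorem 4.4 (Sharp Cost of PE).** *In (a), fix the reference weights and take $B=1$ and $b_0=0$. Let $\eta$ and $k$ be as in Theorem 4.3, with $T\ge C\eta^{-2}\log t$. Then*
$$\mathbb ER_0\asymp\eta+\frac1t\quad\text{if }\sigma>0,\qquad\qquad\mathbb E\sqrt{R_0}\asymp\eta+\frac1{\sqrt t}\quad\text{if }\sigma=0.$$

Thus a small step size makes the clean cost of PE small. The adversarial cost remains constant at a budget that grows only as $\log(1/\eta)$. The proofs are in Appendices C.4 and C.5.

### 4.4 Comparison with SGD and Weight Decay

The next statement isolates the role of the optimizer.

**Proposition 4.1.** *Start from $b_0=0$, with admissible weights and step sizes at most one.*

1. *After $T\le(\log t)^{O(1)}$ steps of plain SGD, $n_{\rm eff}=(1-o(1))t$ with probability $1-o(1)$.*
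2. *Under Adam with decoupled weight decay $\lambda\in(0,1]$ on $b$, $n_{\rm eff}\ge te^{-2U/\lambda}$ at all times.*

The second part is the usual boundedness of AdamW (see Xie and Li, 2024). The proof is in Appendix C.6.

## 5 Conclusion

Training an unneeded positional encoding with Adam can remove almost all the benefit of a long context. Under sign descent, the trained model has a risk floor independent of $t$, and an attack magnifies it to a constant. These are the two effects that He and Xing anticipated, although the mechanism here is gradient noise rather than overfitting.

The results have limits. Theorem 4.2 concerns one layer, score biases, noisy labels and a zero stabilizer. We treat full PE matrices and deep networks only under sign descent. The constants are not optimized, and we make no claim about full-batch experiments with short contexts. It remains open whether Adam obeys a bound with no logarithms in $t$.

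# Appendix

## A Definitions

**Gaussian coordinates.** Within one prompt, put $\xi_i=(x_i,e_i)$ and $w=(w_x,w_y)$. Given $(\mu,x_q)$, the content score and the value are linear in $\xi_i$:
$$z_i^\top Wx_q=\langle\kappa,\xi_i\rangle,\qquad V_i:=w^\top z_i=\langle\nu,\xi_i\rangle,\qquad\nu=(w_x+w_y\mu,\ \sigma w_y).$$
Admissibility gives $|\kappa|\le C(1+|\mu|)|x_q|$ and $|\nu|\le C(1+|\mu|)$. Almost surely $\nu\neq0$. If $\sigma>0$, then $|\nu|\ge c/(1+|\mu|)$.

Set $E_i=e^{\langle\kappa,\xi_i\rangle}$ and $S=\sum_ip_iE_i$, so that $a_i=p_iE_i/S$. Define $f_{-i}$ and $S_{-i}$ by deleting example $i$ and renormalizing $p$. They are independent of $\xi_i$, and
$$f=a_iV_i+(1-a_i)f_{-i},\qquad V_i-f=(1-a_i)(V_i-f_{-i}).\tag{6}$$

**The gradient.** Index the prompts of a batch by $n$. Since $\partial f/\partial b_i=a_i(V_i-f)$, equation (3) holds with
$$\Gamma_\theta(\xi)=\sum_{n=1}^B\alpha_ne^{\langle\kappa_n,\xi^n\rangle}\big(\langle\nu_n,\xi^n\rangle-f_n\big),\qquad\alpha_n=\frac{2(f_n-y_q^n)}{BS_n},\tag{7}$$
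and $\theta=(\alpha_n,\kappa_n,\nu_n,f_n)_{n\le B}$. Define
$$h(\theta)=\sum_n\Big(|\kappa_n|^2+\log\big[(1+|\alpha_n|)(1+|\nu_n|)(1+|f_n|)\big]\Big).$$
Then $\log|\Gamma_\theta(\xi)|\le h(\theta)+|\xi|^2+C$.

**The Adam state.** In (4), define $\phi_k$ by $r_k(\cos\phi_k,\sin\phi_k)=(\sqrt{\beta_2}\rho_{k-1},\sqrt{1-\beta_2}G_k)$. Then
$$u_k=\beta u_{k-1}\cos\phi_k+\beta'\sin\phi_k,\qquad\beta=\frac{\beta_1}{\sqrt{\beta_2}}<1,\quad\beta'=\frac{1-\beta_1}{\sqrt{1-\beta_2}}.\tag{8}$$
Hence $|u_k|\le U:=\beta'/(1-\beta)$, and in the actual run $|\zeta_k|\le\eta_kU$. For small $\eta_0$ we have $\rho_k\le\beta_2^{1/4}\rho_{k-1}+2|G_k|\le\max(q\rho_{k-1},C|G_k|)$, with a constant $q<1$. Therefore
$$\rho_k\le\max\Big(q^k\rho_0,\ C\max_{1\le j\le k}q^{k-j}|G_j|\Big).\tag{9}$$

**Definition A.1 (Regular Control).** Fix a large constant $A$. A parameter $\theta$ is *good* if $h(\theta)\le A$ and $|\alpha_1|,|\nu_1|\ge1/A$. Split the first $4J$ steps into $J=\lfloor K/8\rfloor$ blocks of four. A block is good if its four parameters are good. A control is *regular* if at least $K/16$ blocks are good and
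$$\max_k|\zeta_k|\le\eta U,\qquad\max_kh(\theta_k)\le AL,\qquad\sum_kh(\theta_k)^2\le AK.$$

## B Useful Lemmas

For random variables, $\|\cdot\|_r$ is the $L^r$ norm.

**Lemma B.1 (Moments).** *Given $(\mu,x_q)$, for every $p$ and $r\ge1$,*
$$\|S\|_r+\|1/S\|_r+\|f\|_r/|\nu|\le C_re^{C_r|\kappa|^2},$$
*where $C_r$ depends only on $r$.*

*Proof.* Convexity gives $1/S\le\sum_ip_i/E_i$. Apply Minkowski's inequality to this sum, to $S$ and to $\sum_ip_iE_iV_i$. Hölder's inequality then bounds $f$. ∎

**Lemma B.2 (Weighted VC Inequality).** *Let $\xi_i$ be i.i.d., let $\omega\in\mathbb R^t$, and let $\mathcal A$ have VC dimension at most $D\ge1$. Set*
$$Z=\sup_{I\in\mathcal A}\Big|\sum_i\omega_i\big(\mathbf 1_I(\xi_i)-\mathbb P(I)\big)\Big|.$$
*Then $\|Z\|_4\le C\sqrt D|\omega|$. If every $I$ lies in a set $I_0$, then $\|Z\|_2\le C\sqrt{D\,\mathbb P(I_0)}\,|\omega|$. The constants are absolute.*

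*Proof.* Symmetrize and condition on the $\xi_i$. Apply the VC covering bound and Dudley's inequality (Vershynin, 2018, Chapter 8) to the measure with masses proportional to $\omega_i^2\mathbf 1_{I_0}(\xi_i)$. The conditional $L^4$ norm is at most $C(D\sum_i\omega_i^2\mathbf 1_{I_0}(\xi_i))^{1/2}$. Both claims follow. ∎

**Lemma B.3 (Flat Tails of Independent Sums).** *Let $Y$ be a sum of independent variables, each within $1$ of its mean, with total variance $s^2\ge cL$. For large $t$ and all $x$,*
$$\mathbb E[e^{Y-x}\mathbf 1_{Y\le x}]\le C(\log t)^{-1/2}\,\mathbb P(Y>x)+t^{-3}.$$

*Proof.* Center $Y$. Put $x_*=8s\sqrt{\log t}$ and $r=s/\sqrt{\log t}\ge c\sqrt{\log t}$. By Berry–Esseen, the distribution function of $Y$ is within $C/s$ of the Gaussian one. In particular, every unit interval has probability at most $C/s$.

If $x\le0$, the left side is at most $C/s$, while $\mathbb P(Y>x)\ge1/3$. If $x>x_*$, the left side is at most $e^{-x_*/2}+\mathbb P(Y>x_*/2)\le t^{-3}$, by Bernstein's inequality.

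For $0<x\le x_*$, tilt the law by $e^{\lambda Y}$. When $0\le\lambda\le1$, tilting changes each variance by a factor between $e^{-2}$ and $e^2$. So the tilted mean equals $x$ for some $\lambda\le8e^2/r\le1/2$. Berry–Esseen also applies to the tilted law. With $M=\mathbb Ee^{\lambda(Y-x)}$, it gives
$$\mathbb E[e^{Y-x}\mathbf 1_{Y\le x}]=M\,\mathbb E_\lambda[e^{(1-\lambda)(Y-x)}\mathbf 1_{Y\le x}]\le CM/s,$$
$$\mathbb P(Y>x)\ge Me^{-\lambda r}\,\mathbb P_\lambda(x<Y\le x+r)\ge cMr/s.$$
The ratio is at most $C/r$. ∎

## C Proofs

### C.1 Proof of Theorem 4.1

For the lower bounds, condition on $(\mu,x_q)$ in the event
$$\tfrac12\le|\mu|,|x_q|\le1,\qquad w_y\langle w_x,\mu\rangle\ge0,\qquad|W_xx_q|\ge\tfrac1{2\Lambda}.$$
This event has probability at least $c$. On it, $|\kappa|\le C$ and $c\le|\nu|\le C$.

**Clean lower bound.** By (6),
$$F_i(\xi_i):=\mathbb E[f\mid\xi_i]-\mathbb Ef_{-i}=\mathbb E[a_i(V_i-f_{-i})\mid\xi_i].$$
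Let $\bar a_i=p_iE_i/(p_iE_i+1-p_i)$. The ratio $a_i/\bar a_i$ lies between $1$ and $1/S_{-i}$. Lemma B.1 therefore gives, uniformly in $\xi_i$,
$$\mathbb E[a_i\mid\xi_i]\ge c\bar a_i,\qquad\mathbb E[a_i|f_{-i}|\mid\xi_i]\le C\bar a_i.$$
So $\pm F_i\ge\bar a_i$ whenever $\pm V_i$ exceeds a large constant. Each of these two events has probability at least $c$ inside a fixed ball, and there $\bar a_i\ge cp_i$. Hence $\operatorname{Var}F_i\ge cp_i^2$. The centered $F_i$ are orthogonal projections of $f$ onto mutually orthogonal subspaces, so $\operatorname{Var}f\ge c|p|^2$.

**Adversarial lower bound.** Choose $i$ with $p_i\ge|p|^2$. Move $x_i$ a distance $\varepsilon$ in the direction $W_xx_q$. Its score increases by at least $c\varepsilon$, and its value changes by some $\Delta$ that depends only on $x_q$.

Suppose $\Delta\ge0$. By Lemma B.1 and independence, there are constants $C_1,C_2$ such that
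$$S_{-i},\,|f_{-i}|\le C_1,\qquad V_i\ge2C_1+4,\qquad|\xi_i|\le C_2$$
with probability at least $c$. If $\varepsilon\ge C\log(2/p_i)$, the attacked attention weight is at least $1/2$ on this event. Then $f(X')\ge V_i/2-C_1\ge2$, whereas $|\mu^\top x_q|\le1$. If $\Delta\le0$, the same argument gives $f(X')\le-2$ with probability at least $c$.

**Upper bound.** For the reference weights, $\kappa=(\gamma x_q,0)$ and $\nu=(\mu,\sigma)/\gamma$. Thus $\bar y:=\mu^\top x_q=\langle\kappa,\nu\rangle$. Given $(\mu,x_q)$, the variables $D_i=E_i(V_i-\bar y)$ are independent and centered.

An attack leaves the values unchanged and moves the score vector by at most $\tau=\varepsilon|\kappa|$ in Euclidean norm. By Cauchy–Schwarz,
$$|f(X')-\bar y|\le\frac{e^\tau}{S}\bigg[\Big|\sum_ip_iD_i\Big|+\tau e^\tau\Big(\sum_ip_i^2D_i^2\Big)^{1/2}\bigg].$$
Both $\sum_ip_iD_i$ and $(\sum_ip_i^2D_i^2)^{1/2}$ have $L^4$ norm at most $C|p|\,\|D_1\|_4$. By Lemma B.1, the conditional risk is at most
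$$C|\nu|^2|p|^2e^{6\tau+C|\kappa|^2}\le C|\nu|^2|p|^2e^{\varepsilon^2+C'\gamma^2|x_q|^2},$$
with $C'$ absolute. This is integrable for small $\gamma$. ∎

### C.2 Proof of Lemmas in Section 4.2

**Proof of Lemma 4.1.** Condition on the past, and put $Q=\sum_n(1+|\mu_n|)^2(1+|x_q^n|)^2$. Given also the tasks and queries, Lemma B.1 bounds the means of $1+|\alpha_n|$ and $1+|f_n|$ by $e^{CQ}$. Markov's inequality gives $\mathbb P(h>CQ+x)\le Ce^{-cx}$. Gaussian tails then yield
$$\mathbb P(h(\theta_k)>x\mid\text{past})\le Ce^{-c\sqrt x}.\tag{10}$$

The query noise gives $\mathbb P(|f_1-y_q^1|\le x)\le x/\sigma$. Combine this with Lemma B.1 for $S_1$ and with $|\nu_1|\ge c/(1+|\mu_1|)$. For large $A$, each step is good with conditional probability at least $0.99$. Azuma's inequality supplies $K/16$ good blocks except with probability $e^{-cK}$.

By (10), $\max_kh(\theta_k)\le AL$ except with probability $1/t$. Chebyshev's inequality for martingales gives $\sum_kh(\theta_k)^2\le AK$ except with probability $C/K$. This proves regularity. Gaussian tails also bound all $|\xi_{k,i}|$ and all task norms in the window by $\log t$, except with probability $C/t$.

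Next apply (9) from the true start of training, where $\rho=0$. By (10), for a large constant $C_1$,
$$\mathbb P(\rho_{0,i}>e^{2C_1L})\le\sum_{j\ge0}Ce^{-c\sqrt{C_1L+cj}}\le t^{-2}.$$

Finally, condition on everything up to step $k$ except the query noise in the first prompt of that step. By (6) and (7), $G_{k,i}$ is Gaussian with standard deviation
$$\frac{2\sigma}B\,\frac{E_i}{S}\,(1-a_i)\,|V_i-f_{-i}|,$$
computed in that prompt. Except with probability $2t^{-3}$, we have $|V_i-f_{-i}|\ge t^{-3}|\nu|$, and $|G_{k,i}|$ is at least $t^{-3}$ times this standard deviation. On the earlier events all content scores are at most $CL$ in absolute value. So $E_i/S$, $|\nu|$ and $(1-a_i)/(1-p_i)$ are all at least $e^{-CL}$. A union bound over the $Kt\le t^2$ pairs $(k,i)$ finishes the proof. ∎

**Proof of Lemma 4.2.** Interpolate the inputs as $(G_ke^{s\delta_k},\zeta_k+s\delta_k')$ for $s\in[0,1]$, and let a dot denote the derivative in $s$. Write $\ell_k=\log\rho_k$, with $\dot\ell_0=\dot u_0=0$. Differentiating (4) and (8) gives
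$$|\dot u_k|\le\beta|\dot u_{k-1}|+U|\sin\phi_k|\,(|\dot\ell_{k-1}|+\delta),\qquad|\dot\ell_k|\le\cos^2\phi_k\,|\dot\ell_{k-1}|+2\delta+\eta|\dot u_k|.$$
These inequalities also hold when $\rho_0=0$. Put $a=1/(1-\beta)$ and $D_k=|\dot\ell_k|+a\eta|\dot u_k|$. Since $(1+a)\beta\le a$,
$$D_k\le\big(\cos^2\phi_k+C\eta|\sin\phi_k|\big)|\dot\ell_{k-1}|+a\eta|\dot u_{k-1}|+C\delta\le(1+C\eta^2)D_{k-1}+C\delta.$$
The last step uses $1-x^2+C\eta x\le1+C^2\eta^2/4$. Hence $\eta|\dot u_k|\le D_k\le CKe^{CK\eta^2}\delta$. Sum over $k$ and integrate over $s$. ∎

**Proof of Lemma 4.3.** We show that, after conditioning, $Y$ is a sum to which Lemma B.3 applies.

*(i) A good step has a density component.* Let $\theta$ be good. Consider the bounded point $\xi^1=f_1\nu_1/|\nu_1|^2$, $\xi^2=\dots=\xi^B=0$. There the derivative of $\Gamma_\theta$ along $\nu_1/|\nu_1|$ is $\alpha_1e^{\langle\kappa_1,\xi^1\rangle}|\nu_1|$, whose magnitude lies in $[c,C]$.

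The first and second derivatives are bounded nearby. So there is a tube of fixed size, made of segments in this direction, on which the derivative keeps magnitude in $[c,C]$. If the tube is thin enough, the images of all its segments contain a common interval. By change of variables and Fubini, the law of $\Gamma_\theta(\xi)$ dominates $c$ times Lebesgue measure on an interval of length $c$ inside $[-C,C]$.

*(ii) The state is usually bounded.* Put $H_j=h(\theta_j)+|\xi_j|^2+C$. By (9), for $R\ge e$,
$$\#\{0\le k\le K:\rho_k>R\}\le CL+C\sum_jH_j\mathbf 1_{H_j>\log R}.$$
By regularity, the last sum is at most
$$\frac{4AK}{\log R}+2\sum_j(|\xi_j|^2+C)\,\mathbf 1_{|\xi_j|^2+C>(\log R)/2}.$$
These summands are i.i.d. with an exponential moment, and their mean tends to zero as $R\to\infty$. Also $L\le\eta^2K$. Fix $R$ large and take $\eta_0$ small. By Chernoff's bound, the count is at most $K/32$ except with probability $e^{-cK}$.

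*(iii) A good block retains variance given its endpoints.* Let $\Delta$ be the sum of $\eta_ku_k$ over a good block that starts at a state with $\rho\le R$. We claim that
$$\mathbb E\operatorname{Var}(\Delta\mid\text{final state})\ge c\eta^2.\tag{11}$$
By (i), the first step brings $\rho$ into $[c,C]$ with probability at least $c$. Condition on such a step, and call the resulting state $(u_0,\rho_0)$. Label the other steps $1,2,3$, and put $\tau_j=\eta_j/\eta\in[1/10,1]$. The law of $(G_1,G_2,G_3)$ dominates $c$ times Lebesgue measure on a bounded cube of side $c$. Consider the map
$$(G_1,G_2,G_3)\longmapsto\Big(u_3,\ \rho_3,\ \sum_j\tau_ju_j\Big).$$

First set $\eta=\zeta_j=0$, keeping $\tau$ fixed. After a smooth invertible change of output coordinates, the map is $(u_3\rho_3,\ \tau_1u_1+\tau_2u_2,\ \rho_3^2)$. The first coordinate is affine in $G$, with coefficient $1-\beta_1$ on $G_3$. The second does not involve $G_3$, and its $G_2$-derivative at $G=0$ is $\tau_2(1-\beta_1)/(\beta_2\rho_0)\ne0$. So their gradients at zero have a nonzero cross product $n$. The gradient of the third coordinate is $DG$, with $D$ a positive diagonal matrix. The Jacobian determinant is therefore $\langle n,DG\rangle+O(|G|^2)$. It is real analytic on $\mathbb R^3$ and not identically zero, so it is nonzero at an interior point of every cube.

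Apply the inverse function theorem with parameters at that point. The image law dominates a constant multiple of Lebesgue measure on a fixed box, for all nearby $(u_0,\rho_0,\tau)$, all nearby cubes, and all small $\eta,\zeta_j$. The possible $(u_0,\rho_0,\tau)$ and cubes form a compact set. A finite subcover makes the constant and the box size uniform for $\eta\le\eta_0$ and $|\zeta_j|\le\eta U$.

Integrating along the third side of the box shows that $\mathbb E(\Delta/\eta-F(u_3,\rho_3))^2\ge c$ for every function $F$. This proves (11).

*(iv) Conclusion.* The states $(u_k,\rho_k)$ form a Markov chain. Condition on the states at times $0,4,\dots,4J$ and at all later times. The block sums $\Delta_j$ are then independent and bounded by $4\eta U\le1/2$. The rest of $Y$ is constant.

The conditional variance $s_j^2$ of $\Delta_j$ depends only on the two endpoints of its block, and $s_j^2\le C\eta^2$. By (ii), except with probability $e^{-cK}$, at least $K/32$ good blocks start with $\rho\le R$. For each such block, (11) bounds from below the mean of $s_j^2$ given the earlier states. Azuma's inequality yields
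$$\sum_js_j^2\ge c\eta^2K\ge cL$$
except with probability $2e^{-cK}\le t^{-3}$. Apply Lemma B.3 conditionally and take expectations. ∎

### C.3 Proof of Theorem 4.2

Take a maximal $e^{-C_*L}$-separated subset $\mathcal N$ of the regular controls, in the supremum norm. Controls have $CK$ coordinates, each bounded by $e^{CL}$. For any constant $C_*$ this gives $\log|\mathcal N|\le CKL$.

Condition on the history before the last $K$ steps. For each control in $\mathcal N$, run (4) at every position $i$, using its actual starting state and its actual data $\xi_{k,i}$. Set $Y_i=b_{0,i}-\sum_k\eta_ku_{k,i}$. For a fixed control, the $Y_i$ are independent.

Suppose that all $\rho_{0,i}\le e^{CL}$. Put $M=K\log^3t/3$, and let $\delta=C/\sqrt{\log t}$ be the factor in Lemma 4.3. Choose $x$, depending on the control, with
$$\sum_i\mathbb P(Y_i>x)\le M\le\sum_i\mathbb P(Y_i\ge x).$$
Lemma 4.3 gives $\sum_i\mathbb Ee^{Y_i-x}\mathbf 1_{Y_i\le x}\le2\delta M$. By Chernoff's bounds for independent $[0,1]$ variables,
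$$\#\{i:Y_i>x\}\le2M,\qquad\#\{i:Y_i\ge x\}\ge M/2,\qquad\sum_{i:Y_i\le x}e^{Y_i-x}\le4\delta M,\tag{12}$$
except with probability $3e^{-c\delta M}$. Since $\delta M\ge cKL\sqrt{\log t}$, for large $t$ the inequalities (12) hold for all of $\mathcal N$ at once, except with probability $e^{-K}$.

Now assume also the event of Lemma 4.1, and pick a point of $\mathcal N$ within $e^{-C_*L}$ of the actual control. Let $I$ be the set of positions with $p_{k-1,i}>1/2$ for some $k\le K$. Then $|I|\le K$.

For $|\xi|\le\log t$, the map $\theta\mapsto\Gamma_\theta(\xi)$ is $e^{CL}$-Lipschitz on the convex region where $|\kappa_n|^2\le AL$ and the other coordinates are bounded by $e^{AL}$. For $i\notin I$ we have $|G_{k,i}|\ge e^{-CL}$. So the inputs of the actual run and the chosen run have relative error at most $e^{(C-C_*)L}$. Since $K\le t$ and $K\eta^2\le2L$, Lemma 4.2 with large $C_*$ gives
$$|b_{K,i}-Y_i|\le1\qquad(i\notin I).$$

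The set $I\cup\{i:Y_i>x\}$ has at most $K+2M\le K\log^3t$ elements. By (12), the final positional mass outside it is at most
$$\frac{4e\,\delta M}{e^{-1}(M/2-K)}\le C\delta.$$
The risk bounds follow from (2), Theorem 4.1 and $K\ge\log^2t$. ∎

### C.4 Proof of Theorem 4.3

We first prove a statement that does not involve the network.

**Lemma C.1.** *Let $b_{k,i}=b_{k-1,i}-\eta_ks_k(\xi_{k,i})$ with $|\eta_k|\le1$. Suppose a $\sigma$-field $\mathcal F_k$ determines $b_{k-1}$, $\eta_k$ and a feature map $\varphi_k$ into $\mathbb R^D$, and that the $\xi_{k,i}$ are i.i.d. given $\mathcal F_k$. Suppose $s_k=\operatorname{sign}\langle\theta_k,\varphi_k(\cdot)\rangle$, where $\theta_k$ may depend on all the data. Let $\vartheta_k$ be the variance of the function $s_k$ at a fresh draw. For $0<\lambda\le1$,*
$$\sum_k\mathbb E\big[\eta_k^2\vartheta_k\operatorname{tail}_N(p_{k-1})\big]\le C\Big(\sqrt{D/N}\sum_k\mathbb E|\eta_k|+\lambda\sum_k\mathbb E\eta_k^2+\frac{\log t}\lambda\Big).$$

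*Proof.* Assume $N<t$ and put $M=N/2$. With $H$ the binary entropy, define a smoothed sum of the $M$ largest biases:
$$\Psi_\lambda(b)=\max\Big\{\langle n,b\rangle+\lambda^{-1}\sum_iH(n_i)\ :\ n\in[0,1]^t,\ \sum_in_i=M\Big\}.$$
Since $\sum_iH(n_i)\le M\log(et/M)$, the potential $\Phi=\Psi_\lambda-\Psi_1$ lies in $[0,CM\log t/\lambda]$.

The maximizer is $n_i^\lambda=(1+e^{-\lambda(b_i-x_\lambda)})^{-1}$, where the constraint determines $x_\lambda$. It is also the gradient of $\Psi_\lambda$. Differentiating the constraint shows that the second derivative of $\Psi_\lambda$ in direction $\Delta$ is
$$\lambda\min_a\sum_in_i^\lambda(1-n_i^\lambda)(\Delta_i-a)^2.$$

Write $\psi_i=n_i^1(1-n_i^1)$. Fewer than $N$ positions have $b_i>x_1$, because each has $n_i^1>1/2$. The others satisfy $e^{b_i-x_1}\le4\psi_i$. Also $\sum_ie^{b_i-x_1}\ge M$. Therefore
$$\operatorname{tail}_N(p)\le\frac4M\sum_i\psi_i.\tag{13}$$

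Along one update, $b_i$ and $x_1$ each move by at most one, so $\psi_i$ changes by a factor of at most $e^2$. With $s_i=s_k(\xi_{k,i})$, Taylor's theorem at $b_{k-1}$ gives
$$\Phi(b_k)-\Phi(b_{k-1})\le-\eta_k\sum_i(n_i^\lambda-n_i^1)s_i+\frac{\lambda M\eta_k^2}2-\frac{\eta_k^2}{2e^2}\min_{|a|\le1}\sum_i\psi_i(s_i-a)^2.\tag{14}$$

The vector $n^\lambda-n^1$ sums to zero and has squared norm at most $2M$. Apply Lemma B.2 to the halfspaces $\{s_k=1\}$ and $\{s_k=-1\}$. Given $\mathcal F_k$, the first term of (14) has mean at most $C|\eta_k|\sqrt{DM}$. Likewise $|\psi|^2\le M$, so the minimum is at least $\vartheta_k\sum_i\psi_i$ minus an error of conditional mean at most $C\sqrt{DM}$. Sum (14) over $k$, use (13), and divide by $M$. ∎

We apply the lemma with $\lambda=\sqrt{\log t/(\eta^2T)}$. If this exceeds one, (5) is trivial. Let $\mathcal F_k$ contain the past and the current tasks and queries.

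**Setting (a).** Equation (7) has the required form with $D=2B$. Almost surely every $\alpha_n\ne0$, since $f$ is a nonconstant analytic function of the Gaussian context. By Lemma B.1, with conditional probability at least $c$ we have $|f_n|\le C|\nu_n|$ for all $n$. On this event, a fresh draw makes all terms of (7) positive with probability at least $c$, and likewise negative. Hence $\mathbb E[\vartheta_k\mid\text{past}]\ge c$, and (5) follows.

**Setting (b).** Write $P_i=(P_i^x,P_i^y)$. The gradient in $P_i^y$ is $2(f-y_q)a_i/\gamma$. Its sign does not depend on $i$, so the $P_i^y$ remain equal and only shift the output. The gradient in $P_i^x$ is
$$2\gamma(f-y_q)\,a_i\Big(V_i-\sum_ja_jV_j\Big)x_q.$$
Thus $b_i=\gamma\langle x,P_i^x\rangle$ satisfies Lemma C.1 with $D=2$ and $\eta_k=\eta\gamma\langle x,\operatorname{sign}x_q\rangle$. As in (a), $\mathbb E[\vartheta_k\mid\mathcal F_k]\ge c$ when $|x_q|\le1$. The sign pattern of $x_q$ is independent of $|x_q|$, so $\mathbb E[\eta_k^2\vartheta_k\mid\text{past}]\ge c\eta^2$. This gives (5).

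**Risk bounds.** Take $N=\lceil C\eta^{-2}\rceil$, so that (5) is at most $1/4$. By (2), $n_{\rm eff}\le4N$ with probability at least $1/2$. In (a), apply Theorem 4.1. In (b), apply its proof conditionally on the test query. The common output shift does not affect the variance bound. It does not affect the attack either: there $\Delta=0$, so the unshifted output is at least $2$ and at most $-2$ each with probability at least $c$.

**Setting (c).** By induction on layers, context positions with the same symbol have the same hidden state. The loss of a prompt therefore depends on the chosen head's biases only through the total $p$-mass on each symbol. By the chain rule, $g_i=p_i\sum_{n\le B}F_n(z_i^n)$ for some random functions $F_n$ on the vocabulary. One-hot features give the required form with $D\le B/p_{\min}$.

Shifting all biases leaves the loss unchanged, so $\sum_ig_i=0$. If $g\ne0$, both signs occur. Each sign then has probability at least $p_{\min}^B$ at a fresh draw, so $\vartheta_k\ge p_{\min}^B\mathbf 1_{g_k\ne0}$. ∎

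### C.5 Proof of Theorem 4.4

By Theorem 4.1, $R_0\asymp|p|^2$, and always $|p|^2\ge1/t$. It remains to estimate $|p|$. With $B=1$, the update signs are $s_i=\operatorname{sign}(f-y_q)\operatorname{sign}(V_i-f)$.

**Lower bounds.** For $\sigma=0$, (5) and (2) give $\mathbb E|p_k|\ge c\eta$.

For $\sigma>0$ we improve the bound on the first term of (14). Given $\mathcal F_k$, put $F_1(x)=\mathbb E\operatorname{sign}(x-y_q)$ and $F_2(x)=\mathbb E\operatorname{sign}(V_1-x)$. These are bounded by one, with Lipschitz constants at most $1/\sigma$ and $1/|\nu|$. By (6),
$$\mathbb Es_i=\mathbb E[F_1(f)\operatorname{sign}(V_i-f_{-i})].$$
Replace $f$ by $f_{-i}$, integrate over $\xi_i$, and then replace $f_{-i}$ by $f$. This gives
$$\big|\mathbb Es_i-\mathbb E(F_1F_2)(f)\big|\le C(1+|\nu|)\,\mathbb E\min\big(1,|f-f_{-i}|/|\nu|\big).$$
At most one $a_i$ exceeds $1/2$. By (6), these minima sum to at most $1+4\sum_ia_i|V_i|/|\nu|$. Jensen's inequality and $\mathbb E\log S\ge0$ give
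$$\mathbb E\sum_ia_i\frac{|V_i|}{|\nu|}\le\mathbb E\log\sum_ip_iE_ie^{|V_i|/|\nu|}-\mathbb E\log S\le C(1+|\kappa|^2).$$

The entries of $n^\lambda-n^1$ lie in $[-1,1]$ and sum to zero. So the first term of (14) has mean at most $C\eta$. The proof of Lemma C.1 now yields (5) with $1/(\eta N)+1/\sqrt N$ in place of $1/(\eta\sqrt N)$. Taking $N=\lceil C/\eta\rceil$ gives $\mathbb E|p_k|^2\ge c\eta$.

**Upper bounds.** Put $\omega_i=p_i-1/t$. The function $\log(t^{-1}\sum_ie^{b_i})-t^{-1}\sum_ib_i$ is nonnegative and starts at zero. One step increases it by at most $-\eta\sum_i\omega_is_i+\eta^2/2$. Averaging over time,
$$\mathbb E\sum_i\omega_is_i\le\eta/2.\tag{15}$$
We bound the left side from below by comparing $f$ with a linear average.

Condition on $\mathcal F_k$, and divide all values, outputs and targets by $|\nu|$. The $V_i$ are now standard Gaussian, the mean target satisfies $|\bar y|\le|\kappa|$, and the query noise has standard deviation $\tau=\sigma/|\nu|$. Define
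$$f^\circ=\sum_ip_iV_i,\quad\chi(x)=\mathbb E\operatorname{sign}(x-\tau e),\quad Q(x)=\sum_i\omega_i\operatorname{sign}(V_i-x),\quad r=\sqrt{|p|^2+\tau^2}.$$
Then $\mathbb E\sum_i\omega_is_i=\mathbb E[\chi(f-\bar y)Q(f)]$. Lemma B.2 gives $\|\sup_x|Q(x)|\|_4\le C|p|$. The constants in steps (i)–(iv) are absolute.

*(i) The linear average.* By the Gaussian arcsine formula, $\mathbb E[\chi(f^\circ)\operatorname{sign}(V_i-f^\circ)]=(2/\pi)\arcsin\varrho(p_i)$, where
$$\varrho(x)=\frac{x-|p|^2}{r\sqrt{1-2x+|p|^2}},\qquad\varrho'(x)=\frac{1-x}{r(1-2x+|p|^2)^{3/2}}.$$
Since $p_i+p_j\le1$ for $i\ne j$, the secant slope of $\arcsin\varrho$ between two weights is at least $c/r$. Summing over pairs gives
$$\mathbb E[\chi(f^\circ)Q(f^\circ)]\ge\frac{c_0}{2tr}\sum_{i,j}(p_i-p_j)^2=\frac{c_0(|p|^2-1/t)}r.$$

*(ii) Distance from the linear average.* Put $\tilde E_i=E_ie^{-|\kappa|^2/2}$ and $\tilde S=\sum_ip_i\tilde E_i$. Then
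$$\tilde S\,(f-\bar y-f^\circ)=\sum_ip_i\big[\tilde E_i(V_i-\bar y)-V_i\big]+f^\circ(1-\tilde S).$$
The brackets are independent and centered. They and $1-\tilde S$ have $L^8$ norm at most $C|\kappa|e^{C|\kappa|^2}$. By Hölder's inequality and Lemma B.1,
$$\|f-\bar y-f^\circ\|_2\le\delta|p|,\qquad\|f-f^\circ\|_2\le2\delta,\qquad\delta:=C|\kappa|e^{C|\kappa|^2}.$$

*(iii) Replacing the first factor.* If $\tau\ge|p|$, use that $\chi$ is $1/\tau$-Lipschitz. Otherwise, use that $\chi$ is monotone and that $f^\circ$ has density at most $1/|p|$. For every $a>0$ this gives
$$\mathbb E|\chi(f-\bar y)-\chi(f^\circ)|\le2\delta^2|p|^2/a^2+4a/|p|,$$
and we take $a=\delta^{2/3}|p|$. In both cases,
$$\|\chi(f-\bar y)-\chi(f^\circ)\|_2\le C(\delta+\delta^{1/3})|p|/r,\qquad\|\chi(f^\circ)\|_2\le C|p|/r.$$

*(iv) Replacing the second factor.* We claim that $\|Q(f)-Q(f^\circ)\|_2\le C\delta^{1/16}|p|$. This is immediate if $\delta>1$, so assume $\delta\le1$.

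By (6) and step (ii) with example $i$ removed, the signs of $V_i-f$ and $V_i-f^\circ$ differ with probability at most $2\delta$. Since $\sum_i|\omega_i|\le2$, the norm is at most $C\sqrt\delta$. This proves the claim when $|p|\ge\delta^{1/4}$.

If $|p|<\delta^{1/4}$, both $f$ and $f^\circ$ lie in $I_0=[-\delta^{1/8},\delta^{1/8}]$ except with probability $C\delta^{1/4}$. On that event, apply the second bound of Lemma B.2 to the intervals inside $I_0$. Off it, apply the first bound and Hölder's inequality. Each part contributes at most $C\delta^{1/16}|p|$.

*(v) Conclusion.* Cauchy–Schwarz and the preceding steps give
$$\mathbb E\Big[\sum_i\omega_is_i\,\Big|\,\mathcal F_k\Big]\ge\frac{c_0(|p|^2-1/t)-C(\delta+\delta^{1/16})|p|^2}{r}.$$
Here $\delta$ depends only on $\gamma|x_q|$, while $r$ depends only on $\mu$ and $p$. Choose $\gamma$ small enough that $C\,\mathbb E(\delta+\delta^{1/16})\le c_0/2$. Averaging over $x_q$ leaves $c_0(|p|^2/2-1/t)/r$.

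If $\sigma=0$, then $r=|p|\ge t^{-1/2}$, and (15) gives $\mathbb E|p_k|\le C(\eta+t^{-1/2})$. If $\sigma>0$, then $\tau=\gamma\sigma/\sqrt{|\mu|^2+\sigma^2}$, so $c\le\mathbb E_\mu(1/r)\le C$. Now (15) gives $\mathbb E|p_k|^2\le C(\eta+1/t)$. ∎

### C.6 Proof of Proposition 4.1

Suppose $T\le(\log t)^{O(1)}$. With probability $1-o(1)$, all tasks and queries have norm at most $\log\log t$, and all $\xi_{k,i}$ and query noises have norm at most $C\sqrt{\log t}$. Then (7) gives $|G_{k,i}|\le t^{o(1)}$. While $\max_i|b_i|\le1$, equation (3) bounds each coordinate of an SGD step by $t^{-1+o(1)}$. By induction $\max_i|b_{T,i}|=o(1)$, which proves the first part.

With weight decay, $b_k=(1-\lambda\eta_k)b_{k-1}-\eta_ku_k$. Since $|u_{k,i}|\le U$, induction gives $|b_{k,i}|\le U/\lambda$. Hence $|p|^2\le\max_ip_i\le e^{2U/\lambda}/t$. ∎
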